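\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\disc}{disc}
\newcommand{\algrule}{\par\noindent\rule{\linewidth}{1pt}\par}
\newcommand{\alghead}[1]{\medskip\algrule\noindent #1\vspace{-0.09in}\algrule}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Alternating Minimization and the Exact Error Tolerance\\ of Matrix Completion on Bounded Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a rank $r$ matrix from entries revealed along a fixed bounded degree expander, after an adversary has overwritten some of them. Suppose that the matrix is rational and none of its $r\times r$ minors vanishes. For every fixed $r$ we recover it exactly in polynomial time when the corrupted fraction in each row and column is below $1/4$, and we find a list of bounded size containing it when the fraction is below $1/2$. Both thresholds are optimal. For an arbitrary rank $r$ matrix and any corrupted fraction below $1$, we find a bounded list which recovers the matrix on large submatrices covering almost all of the uncorrupted entries. No incoherence, condition number or randomness is assumed. The main tool is a reweighted Alternating Minimization algorithm which, from any initialization, either fits the data or shows how the data should be split.
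\end{abstract}

\section{Introduction}
A low rank matrix is a very redundant object. Matrix completion uses this redundancy to fill in missing entries, and one would like to use it to correct wrong entries as well. Most guarantees for either task concern a random sample of an incoherent matrix. Gamarnik and Misra~\cite{GM} proved a theorem of a different kind. On \emph{every} connected graph of bounded degree and logarithmic diameter, Alternating Minimization recovers \emph{every} rank one matrix with positive entries in a bounded range, from \emph{every} initialization in a similar range. We ask how much can be guaranteed in this worst case sense at higher rank, when some of the revealed entries cannot be trusted.

\subsection{Formulation}
Let $M$ be an $n\times n$ matrix with $M_{ij}=\alpha_i^T\beta_j$, where $\alpha_i,\beta_j\in\R^r$. Let $\cG$ be a $d$-regular bipartite graph between its rows and its columns, with edge set $\cE$. We are given a number $b_{ij}$ for each $(i,j)\in\cE$. The edge is \emph{correct} if $b_{ij}=M_{ij}$ and \emph{corrupted} otherwise. The corrupted edges and their values may be chosen with full knowledge of $M$, $\cG$ and the algorithm.

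We call $\cG$ a \emph{$\lambda$-expander} if $d\ge1/\lambda$ and the second singular value of its biadjacency matrix is at most $\lambda d$. Bipartite Ramanujan graphs~\cite{MSS} of degree $d\ge4/\lambda^2$ qualify, so for fixed $\lambda$ one can have $|\cE|=O(n)$. We say that $M$ is in \emph{general position} if all its $r\times r$ minors are nonzero. Equivalently, any $r$ of the $\alpha_i$ are linearly independent, and so are any $r$ of the $\beta_j$. This class contains the positive rank one matrices and their higher rank analogues, the matrices with totally positive factors. It allows arbitrarily bad coherence and conditioning. Some assumption of this sort is needed for full recovery, since a matrix with one nonzero entry can vanish on $\cE$.

Without corruptions, nuclear norm minimization~\cite{CR} recovers a $\mu$-incoherent matrix from $O(\mu rn\log n)$ random entries, which is optimal~\cite{Hariri}. Gamarnik, Li and Zhang~\cite{GLZ} reach relative error $\epsilon$ from $O(n\log^2(1/\epsilon))$ entries when the rank, coherence and condition number are bounded. Kelner et al.~\cite{KLLST} drop incoherence and complete $99\%$ of the rows and columns from $n^{1+o(1)}r$ random entries, allowing noise of bounded Frobenius norm. On a fixed expander, Heiman et al.~\cite{HSS} obtain approximate recovery, and Bhojanapalli and Jain~\cite{BJ} obtain exact recovery if the factors are nearly isotropic on sets of $d$ rows. Liu and Olshevsky~\cite{LO} bound the asymptotic rate in the rank one setting of~\cite{GM}.

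With corruptions, a constant fraction can be tolerated for incoherent matrices if the corrupted positions are random~\cite{CLMW,CJSC}. For adversarial positions, the guarantees we know of allow a fraction $O(1/(\mu r))$ in each row and column, and use either the whole matrix or a random sample of at least $n\log n$ entries~\cite{HKZ,CJSC,CGJ}. For $r=1$ the problem is a unique game, for which algorithms on expanders are known~\cite{AKKSTV}. That structure is lost at $r=2$, where an entry and one of its factors no longer determine the other factor.

\subsection{Algorithms and the results}
Fix $r$ and $\epsilon>0$, and let $\cG$ be any $\lambda$-expander with $\lambda\le\lambda_0(r,\epsilon)$. We give deterministic polynomial time algorithms with the following guarantees.
\begin{itemize}
\item[(a)] If $M$ is rational and in general position, and every vertex meets at most $(\frac14-\epsilon)d$ corrupted edges, then every entry of $M$ is recovered exactly (Theorem~\ref{thm:decode}).
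\item[(b)] With $\frac12-\epsilon$ in place of $\frac14-\epsilon$, we find a list containing $M$ whose size depends only on $r$ and $\epsilon$ (Theorem~\ref{thm:decode}).
\item[(c)] With no assumption on $M$ beyond its rank, and no bound on the number of corruptions, we find a bounded list of matrices with the following property. All but $\epsilon|\cE|$ of the correct edges lie in submatrices of linear size on which a member of the list equals $M$ to any prescribed precision (Theorem~\ref{thm:split}).
\end{itemize}
The constants $\frac14$ and $\frac12$ cannot be increased by any algorithm, on any regular graph of large degree.

Running time counts operations on real numbers, including logarithms and singular value decompositions, and is polynomial in $n$ and the number of bits of precision. The constants depend on $r$ and $\epsilon$ through a regularity lemma and are far too large for practical use.

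Section~\ref{sec:RVLS} introduces a reweighted form of the Vertex Least Squares (VLS) algorithm of~\cite{GM}. From an arbitrary initialization it either fits half of the data to high precision, or stalls at a point where no rank $r$ matrix can explain the next digit of the residuals. Section~\ref{sec:split} splits the data according to that digit and restarts. The adversary can hide its changes at any depth of the binary expansions, but we show that a bounded number of successive splits always suffices. Section~\ref{sec:decode} passes from one recovered submatrix to the whole matrix.

Several ingredients are borrowed. The objective descends from the log-determinant heuristic~\cite{FHB} and iteratively reweighted least squares~\cite{FRW}. Lowering the weights of rows with high leverage appears in~\cite{CLMMPS} and, for matrix completion, in~\cite{WZZ}. Splitting the data when a fit fails is the principle of the multifilter of~\cite{DKS}. Regularity lemmas were used for list decoding on expanders in~\cite{JST,ST}, and our last stage is Z\'emor's alternating decoder~\cite{Zemor}.

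\section{Reweighted VLS Algorithm}\label{sec:RVLS}
A \emph{rectangle} is a set of positions $V=S\times T$. Partitions of $S$ and $T$ into \emph{classes} define a \emph{grid}, whose \emph{cells} are the products of classes. A nonempty set $F\subset V$ is \emph{$\eta$-uniform} if
\[
\left|\frac{|F\cap Q|}{|F|}-\frac{|Q|}{|V|}\right|\le\eta\qquad\text{for every rectangle }Q\subset V .
\]
In this section we fix $V$ and $F\subset\cE\cap V$, and write $\E_i,\E_j,\E_F$ for averages over $S,T,F$. Inner products of matrices on $V$ are averages over $V$. Thus a singular value decomposition reads $W_{ij}=\sum_a\sigma_au_a(i)v_a(j)$, with $\sigma_1\ge\sigma_2\ge\cdots$ and with the $u_a$ and the $v_a$ orthonormal for $\E_i$ and $\E_j$. We put $\|W\|^2=\sum_a\sigma_a^2$ and $\|W\|_*=\sum_a\sigma_a$.

Let $2^{-B}$ be the target precision, and let $\Lambda\ge1$ be a constant chosen below. Set
\[
R=10^4r,\quad K=16R,\quad \zeta=\frac1{\Lambda^2n},\quad \tau^*=(5K)^24^B,\quad
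g(x)=\sum_{l=0}^{\lceil\log_2n\rceil}2^{-l}\log(1+4^lx).
\]
The state of the algorithm consists of a matrix $Z$ on $V$, weights $p_i,q_j\in(0,1]$ and a scale $\tau>0$. Put
\[
\omega_{ij}=\sqrt{\tau p_iq_j},\qquad W_{ij}=\omega_{ij}Z_{ij},\qquad \xi_{ij}=\omega_{ij}(Z_{ij}-b_{ij})\quad\text{for }(i,j)\in F .
\]
From now on $\sigma_a,u_a,v_a$ refer to $W$. Let $k$ be the number of singular values above $1$, and write $W=W_1+W_0$, where $W_1$ is the sum of the first $k$ terms of the decomposition. The objective is
\[
\Phi=\sum_ag(\sigma_a^2)+\Lambda\,\E_F\log(1+\xi^2)+K\,\E_i\log\frac1{p_i}+K\,\E_j\log\frac1{q_j}-R\log\tau .
\]
For $i\in S$ and $z\in\R^T$, with $\tilde z_j=\sqrt{q_j}z_j$ and $\Gamma=W^TW/|V|$, define the quadratic cost
\[
c_i(z)=\frac{\tilde z^Tg'(\Gamma)\tilde z}{|T|}+\frac{\Lambda|S|}{|F|}\sum_{j:(i,j)\in F}\frac{q_j(z_j-b_{ij})^2}{1+\xi_{ij}^2}.
\]

\alghead{REWEIGHTED VERTEX LEAST SQUARES (RVLS)}
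\begin{enumerate}
\item Initialization: any matrix $Z$, and $p_i=q_j=\tau=1$.
\item Alternate between row steps and column steps. A row step computes $Z_i'=\arg\min_zc_i(z)$ and $c_i^*=c_i(Z_i')$ for each $i\in S$, then
\[
\tau'=\max\{s\le2\tau:\ \E_i\min(sc_i^*,K)\le R\},\qquad p_i'=\min\Big(1,\frac K{\tau'c_i^*}\Big),
\]
and moves to $(Z',p',q,\tau')$. A column step is symmetric. A step which lowers $\Phi$ by less than $\zeta$ is undone.
\item As soon as $\Phi\le-R\log\tau^*$, declare \emph{success}, reset $\tau=\tau^*$, and output $\hat M_{ij}=(W_1)_{ij}/\omega_{ij}$.
\item If two consecutive steps are undone, declare a \emph{stall} and output the current state.
\end{enumerate}
\vspace{-0.1in}\algrule\medskip

A substitution $z_j=x^Ty_j$ turns the first term of $c_i$ into $|x|^2$. The row step is therefore a weighted VLS update with a ridge penalty, using factors of full width.

Let $\rho\le\frac12$ be the reciprocal of an integer. Cut $[-1/\rho,1/\rho)$ into half-open intervals of length $\rho$. The \emph{color} of a real number is the interval, or the remaining ray, which contains it. At a stall we define
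\[
u(i)=(u_a(i))_{a\le k},\qquad v(j)=(v_a(j))_{a\le k},\qquad \chi_{ij}=\omega_{ij}b_{ij}-(W_1)_{ij}\quad\text{for }(i,j)\in F .
\]

\begin{theorem}\label{thm:RVLS}
For every $r$ there are $\Lambda,\rho,\eta_0>0$ with the following property. Suppose that $F$ is $\eta_0$-uniform and that the entries of $b$ and of the initial $Z$ are at most $2^B$ in absolute value. Then RVLS halts after $O(n^2(B+\log n))$ steps, with $k\le9R$.
\begin{itemize}
\item[(i)] At a success, $|\hat M_{ij}-b_{ij}|\le2^{-B}$ on at least half of $F$.
\item[(ii)] At a stall, $|u(i)|^2,|v(j)|^2\le9K$ for all $i,j$. Moreover, let $M'$ be any matrix of rank at most $r$, and let $u'(i),v'(j)\in\R^k$ satisfy $\E_i|u'(i)-u(i)|^2\le\rho$ and $\E_j|v'(j)-v(j)|^2\le\rho$. Then
\[
D_{ij}=M'_{ij}-\sum_{a\le k}\sigma_au_a'(i)v_a'(j)
\]
has the same color as $\chi_{ij}$ on at most $(1-\rho)|F|$ edges of $F$.
\end{itemize}
\end{theorem}

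With $u'=u$ and $v'=v$, part (ii) says that no rank $r$ matrix explains the data at the current scale. The freedom to perturb $u$ and $v$, even though the $\sigma_a$ may be huge, will let us apply it to an unknown subrectangle.

We need two facts about low rank matrices. The first is a case of semialgebraic regularity~\cite{FPS}, and the second is a variant of a lemma in~\cite{KLLST}.

\begin{lemma}\label{lem:grid}
Let $D$ be a matrix of rank at most $s$ on a rectangle, let $t_1,\dots,t_m\in\R$, and let $\theta>0$. There is a grid with at most $N_0(s,m,\theta)$ cells such that all but a $\theta$ fraction of the positions lie in \emph{homogeneous} cells, that is, cells on which each $D_{ij}-t_l$ has a constant sign in $\{-,0,+\}$.
\end{lemma}
\begin{proof}
A hyperplane crosses a set if the set lies neither in it nor strictly on one side of it. By the cutting lemma~\cite[Section 6.5]{Mat}, for any finite multiset of hyperplanes, $\R^s$ can be partitioned into pieces each crossed by at most a $\theta/m$ fraction of them, the number of pieces being bounded in terms of $s$ and $\theta/m$. Write $D_{ij}=x_i^Ty_j$ and use the hyperplanes $\{x:x^Ty_j=t_l\}$ with $y_j\ne0$. Classify the rows by the piece containing $x_i$. Classify the columns by recording, for every piece and every $l$, either that the piece is crossed or the constant sign of $x^Ty_j-t_l$ on it.
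\end{proof}

\begin{lemma}\label{lem:cover}
Let $D$ have rank at most $s$, where $s\ge1$, and suppose that $|D_{ij}|\le C$ on all but a $\theta$ fraction of the positions. After deleting at most a fraction $(s+1)\sqrt\theta$ of the rows and of the columns, $|D_{ij}|\le sC$ everywhere.
\end{lemma}
\begin{proof}
Call an entry large if $|D_{ij}|>C$. Delete the rows and columns in which more than a $\sqrt\theta$ fraction of the entries is large. While an entry with $|D_{ij}|>sC$ remains, record it, and delete all rows with a large entry in column $j$ and all columns with a large entry in row $i$. This happens at most $s$ times, because $s+1$ recorded entries would form the diagonal of a strictly diagonally dominant submatrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:RVLS}]
Let $\varphi(\sigma)=\sigma^2g'(\sigma^2)=\sum_l2^{-l}\sigma^2/(\sigma^2+4^{-l})$. Then
\begin{equation}\label{eq:g}
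g'\le4n,\qquad \varphi\le2,\qquad \sigma g'(\sigma^2)\le3,\qquad \min(\sigma,1)\le4\varphi(\sigma)+1/n .
\end{equation}
For the third bound, the $l$th term of $\sigma g'(\sigma^2)$ is at most $\min(\frac12,2^l\sigma,1/(2^l\sigma))$. For the fourth, if $\sigma\ge1/n$, keep only the first $l$ with $2^{-l}\le\sigma$.

Define the \emph{energy} of row $i$ by
\[
e_i=\tau p_ic_i(Z_i)=\sum_a\varphi(\sigma_a)u_a(i)^2+\frac{\Lambda|S|}{|F|}\sum_{j:(i,j)\in F}\frac{\xi_{ij}^2}{1+\xi_{ij}^2},
\]
and the energy of a column symmetrically. The row energies and the column energies have the same average,
\[
\bar e=\sum_a\varphi(\sigma_a)+\Lambda\,\E_F\frac{\xi^2}{1+\xi^2}.
\]
Since $\sum_au_a(i)^2\le n$, (\ref{eq:g}) gives
\begin{equation}\label{eq:lev}
\sum_a\min(\sigma_a,1)u_a(i)^2\le4e_i+1,\qquad\qquad k+\|W_0\|^2\le4\bar e+1,
\end{equation}
and the analogous bound for columns.

By concavity of $\log$ and $\log\det$, passing to any state $(Z',p',q,\tau')$ changes $\Phi$ by at most
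\begin{equation}\label{eq:major}
\E_i\big[\tau'p_i'c_i(Z_i')\big]-\bar e+K\,\E_i\log\frac{p_i}{p_i'}-R\log\frac{\tau'}\tau .
\end{equation}
The row step minimizes (\ref{eq:major}) subject to $\tau'\le2\tau$. Indeed, its $Z'$ and $p'$ are optimal for each $\tau'$, and the derivative of the resulting value in $\log\tau'$ is the nondecreasing function $\E_i\min(\tau'c_i^*,K)-R$. Initially $\Phi=O(n(B+\log n))$, and each step which is not undone lowers it by at least $\zeta$. This bounds the number of steps.

\medskip\noindent\emph{Success.} We always have $\Phi\ge-R\log\tau$, so $\tau\ge\tau^*$ before the reset. For fixed $Z,p,q$, the energy $\bar e$ is nondecreasing in $\tau$, and $\partial\Phi/\partial\log\tau=\bar e-R$. If $\bar e>R$ held at $\tau^*$, the value of $\Phi$ before the reset would be at least its value at $\tau^*$, which would exceed $-R\log\tau^*$. Hence $\bar e\le R$ after the reset, and $k\le9R$ by (\ref{eq:lev}).

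By the choice of $\tau'$ in a row step, at most a fraction $R/K=1/16$ of the rows have $p_i<1$. At most a fraction $1/16$ have $e_i>K$. The same holds for columns. The other rows and columns form a rectangle covering more than $3/4$ of $V$. On it $\omega_{ij}=\sqrt{\tau^*}$, and $|(W_0)_{ij}|\le4K+1$ by (\ref{eq:lev}) and the Cauchy--Schwarz inequality. Also $|\xi|\le1$ on all but a $2R/\Lambda$ fraction of $F$. Since $b-\hat M=(W_0-\xi)/\omega$ entrywise, (i) follows once $\eta_0+2R/\Lambda\le1/4$.

\medskip\noindent\emph{Stall.} Now (\ref{eq:major}) exceeds $-\zeta$ for all $Z',p'$ and all $\tau'\le2\tau$, and so does its column version. Testing with one weight halved, with $\tau$ halved and with $\tau$ doubled shows that every row and column has energy at most $2K$, and that $R/2\le\bar e\le2R$. By (\ref{eq:lev}), we have $k\le9R$, $\|W_0\|^2\le9R$ and $|u(i)|^2,|v(j)|^2\le9K$. Moreover
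\begin{equation}\label{eq:W0}
(W_0)_{ij}=x_i^Ty_j\quad\text{with}\quad|x_i|^2,|y_j|^2\le9K .
\end{equation}

Let $G=\sum_a\sigma_ag'(\sigma_a^2)u_av_a^T$, and for a matrix $\Delta$ put
\[
\cD(\Delta)=\langle G,\Delta\rangle+\Lambda\,\E_F\frac{\xi\Delta}{1+\xi^2}.
\]
If $W$ is replaced by $W-s\Delta$ with the weights and scale unchanged, then (\ref{eq:major}) is at most $-2s\cD(\Delta)+s^2(4n+\Lambda)\max\Delta_{ij}^2$. Optimizing over $s$ gives
\begin{equation}\label{eq:stat}
\cD(\Delta)^2\le(5/\Lambda)\max_{i,j}\Delta_{ij}^2 .
\end{equation}

Suppose that $D$ violates (ii). We construct a $\Delta$ which violates (\ref{eq:stat}). Below, ``bounded'' means bounded in terms of $r$. We write $o(1)$ for a quantity which can be made arbitrarily small by taking $\Lambda$ large, then $\rho$ small, then $\eta_0$ small, uniformly in everything else but $r$.

We have $\chi=W_0-\xi$ and $\E_F[\xi^2/(1+\xi^2)]\le2R/\Lambda$. So $|\chi|\le9K+1$, and hence $|D|\le10K$, on all but an $o(1)$ fraction of $F$. The rank of $D$ is at most $10R$. Apply Lemma~\ref{lem:grid} with thresholds $\pm10K$ and $\theta=1/\Lambda$, and use the uniformity of $F$ on each cell. This shows that $|D|\le10K$ on all but an $o(1)$ fraction of $V$. By Lemma~\ref{lem:cover}, $D$ is bounded after an $o(1)$ fraction of the rows and columns is deleted. Let a superscript $\circ$ mean that those rows and columns are set to zero, and take
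\[
\Delta=(W_0-D)^\circ .
\]

The entries of $\Delta$ are bounded. On the surviving rectangle the colors of $D$ are intervals of length $\rho$, so there $|\Delta-\xi|=|\chi-D|\le\rho$ on all but $\rho|F|$ edges. The deleted rows and columns contribute $o(1)$ to $\bar e$, since each has energy at most $2K$. As $\Lambda\rho=o(1)$, we get
\begin{equation}\label{eq:res}
\Lambda\,\E_F\frac{\xi\Delta}{1+\xi^2}\ge\Lambda\,\E_F\frac{\xi^2}{1+\xi^2}-o(1),\qquad\qquad \E_F\Delta^2=o(1).
\end{equation}

A matrix of bounded rank with bounded entries is a matrix of inner products of bounded vectors: expand its rows in a basis of rows of maximal volume. Together with (\ref{eq:W0}), this gives such a representation for $\Delta_{ij}$, and tensor squares give one for $\Delta_{ij}^2$. Grothendieck's inequality and the uniformity of $F$ imply that the averages of $x_i^Ty_j$ over $F$ and over $V$ differ by at most $8\eta_0\max|x_i|\max|y_j|$, for any vectors. Therefore $\|\Delta\|=o(1)$, and $\|D^\circ\|\le3\sqrt R+o(1)$.

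Write $\tilde u=(u')^\circ$ and $\tilde v=(v')^\circ$. Since $u$ and $v$ are bounded, $\E_i|\tilde u-u|^2$ and $\E_j|\tilde v-v|^2$ are $o(1)$. The matrices with columns $\tilde u_a$ and $\tilde v_a$ thus have left inverses of norm $1+o(1)$. Apply these to the two sides of $D^\circ=(M')^\circ-\sum_{a\le k}\sigma_a\tilde u_a\tilde v_a^T$. We find that $\mathrm{diag}(\sigma_1,\dots,\sigma_k)$ is within Frobenius distance $3\sqrt R+o(1)$ of a matrix of rank at most $r$. By the Eckart--Young theorem,
\begin{equation}\label{eq:tail}
\sum_{r<a\le k}\sigma_a^2\le10R .
\end{equation}

Put
\[
W_2=W_0+\sum_{r<a\le k}\sigma_au_av_a^T,\qquad L=\sum_{a\le\min(r,k)}\sigma_a\tilde u_a\tilde v_a^T-(M')^\circ .
\]
Then
\[
\Delta-W_2-L=(W_0^\circ-W_0)+\sum_{r<a\le k}\sigma_a(\tilde u_a\tilde v_a^T-u_av_a^T),
\]
which has nuclear norm $o(1)$ by (\ref{eq:W0}) and (\ref{eq:tail}). Since $\|W_2\|^2\le19R$ and $\|\Delta\|=o(1)$, we obtain $\|L\|\le5\sqrt R$. The rank of $L$ is at most $2r$, so $\|L\|_*\le8\sqrt{rR}$. By (\ref{eq:g}), $G$ has operator norm at most $3$, and $\langle G,W_2\rangle\ge\sum_a\varphi(\sigma_a)-2r$. Adding (\ref{eq:res}),
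\[
\cD(\Delta)\ge\bar e-2r-24\sqrt{rR}-o(1)\ge(5000-2-2400)r-o(1).
\]
But $\cD(\Delta)=o(1)$ by (\ref{eq:stat}). This contradiction proves (ii).
\end{proof}

\section{Splitting Algorithm}\label{sec:split}
For $X\subset\cE$ and a rectangle $Q$, define
\[
\dens(X,Q)=\frac{n|X\cap Q|}{d|Q|},\qquad
\disc(X,Q)=\max_{Q'\subset Q}\Big|\frac nd|X\cap Q'|-\dens(X,Q)|Q'|\Big|,
\]
where the maximum is over rectangles. On a $\lambda$-expander, the expander mixing lemma states that
\begin{equation}\label{eq:mix}
|\dens(\cE,Q)-1|\le\lambda n/\sqrt{|Q|}.
\end{equation}
We use the following algorithmic form of the sparse regularity lemma~\cite{Koh}.

\begin{lemma}\label{lem:reg}
For all $m,\eta>0$ there is $N$ with the following property. Let $X_1,\dots,X_m\subset\cE$, and let $V$ be a rectangle with $|V|\ge2N\lambda^2n^2$. Any grid on $V$ with at most $m$ cells can be refined in polynomial time to a grid with at most $N$ cells $Q$ such that $\sum_l\sum_Q\disc(X_l,Q)\le\eta|V|$.
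\end{lemma}
\begin{proof}
The index $\sum_l\sum_Q|Q|\dens(X_l,Q)^2$ does not decrease under refinement. By (\ref{eq:mix}) it is at most $3m|V|$ for grids with at most $N$ cells. The deterministic algorithm of Alon and Naor~\cite{AN} finds in polynomial time a subrectangle whose deviation $s_{l,Q}$ is at least an absolute constant $c$ times $\disc(X_l,Q)$. If $\sum_{l,Q}s_{l,Q}\le c\eta|V|$, stop. Otherwise refine by all these subrectangles. The index grows by at least $\sum_{l,Q}s_{l,Q}^2/|Q|\ge c^2\eta^2|V|/m$. There are thus $O(m^2/\eta^2)$ rounds, which determines $N$.
\end{proof}

The algorithm builds a tree of pairs $(V,F)$. Its parameters $J$ and $\eta$ depend only on $r$ and $\epsilon$.

\alghead{SPLITTING}
\begin{enumerate}
\item Start with the root $([n]^2,\cE)$ and an empty list. At each node $(V,F)$ of depth at most $J$, run RVLS from $Z=0$ and carry out the following steps.
\item At a success, add $\hat M$ to the list. Color an edge of $F$ \emph{fitted} if $|\hat M_{ij}-b_{ij}|\le2^{-B}$, and \emph{unfitted} otherwise. Take the trivial grid on $V$.
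\item At a stall, give each edge of $F$ the color of $\chi_{ij}$. Take a grid of bounded size in which the vectors $u(i)$, or $v(j)$, of any one class are within distance $\sqrt{\rho/2}$ of each other.
\item Refine the grid by Lemma~\ref{lem:reg}, with accuracy $\eta^2$, for the family consisting of $F$ and its color classes. Let $N$ bound the number of cells at every node. Call a cell $Q$ \emph{usable} if $|Q|\ge\eta|V|/N$ and $\disc(X,Q)\le\eta|Q|$ for every $X$ in the family.
\item The children are the pairs $(Q,X\cap Q)$ with $Q$ usable, $X$ in the family, and $\dens(X,Q)\ge\epsilon/4$.
\end{enumerate}
\vspace{-0.1in}\algrule\medskip

\begin{theorem}\label{thm:split}
For every $r$ and $0<\epsilon\le1$ there are $\lambda_0,\gamma,C>0$ with the following property. Let $\cG$ be a $\lambda$-expander with $\lambda\le\lambda_0$, and let $|b_{ij}|\le2^B$. In time polynomial in $n$ and $B$, SPLITTING outputs at most $C$ matrices, each of rank $O(r)$. Let $M$ be any real matrix of rank at most $r$, and let $\cC$ be any set of at least $\epsilon|\cE|$ edges on which $b=M$. Then there are a matrix $\hat M$ in the list and a rectangle $Q$ such that
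\[
|\hat M_{ij}-M_{ij}|\le2^{-B}\quad\text{for all }(i,j)\in Q,
\]
both sides of $Q$ have size at least $\gamma n$, and $|\cC\cap Q|\ge\gamma|\cE|$.
\end{theorem}

The list depends only on the data. Applying the theorem repeatedly to the correct edges not yet covered, we get at most $1/\gamma$ such rectangles which cover all but $\epsilon|\cE|$ of them. This is statement (c) of the introduction. One cannot ask for a single member of the list to be close to $M$ everywhere. If the $b_{ij}$ are random signs, exponentially many distant rank one sign matrices agree with about half of them.

The same example shows why the proof cannot follow all correct edges down the tree. It follows only those in a \emph{hidden} rectangle $H\subset V$, unknown to the algorithm. Each split either removes corrupted edges or reveals information about the location of $H$.

\begin{proof}[Proof of Theorem~\ref{thm:split}]
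Take $\Lambda,\rho,\eta_0$ from Theorem~\ref{thm:RVLS} and put $\theta=\rho\epsilon^2/(40K)$. Let $N_0\ge3$ be the bound of Lemma~\ref{lem:grid} for rank $10R$, for $2/\rho^2+1$ thresholds and for this $\theta$. Set
\[
w=\theta/\log N_0,\qquad \mu_0=e^{-2/w},\qquad J=\lceil8/(w\theta^2)\rceil .
\]
It remains to choose $\eta\le\epsilon\eta_0/4$, which determines $N$, and then $\lambda_0$. In this proof $o(1)$ denotes a quantity which can be made arbitrarily small by these last two choices.

Every processed node has $|V|\ge(\eta/N)^Jn^2$, $\dens(F,V)\ge\epsilon/4$ and $\disc(F,V)\le\eta|V|$. For the root this follows from (\ref{eq:mix}). So $F$ is $\eta_0$-uniform, and Theorem~\ref{thm:RVLS} and Lemma~\ref{lem:reg} apply. The tree has bounded size, which gives the running time and the size of the list.

For a node $(V,F)$ and a rectangle $H\subset V$, put
\[
t=\dens(F\cap\cC,H),\qquad \delta=\dens(F,V),\qquad \mu=\frac{|H|}{|V|},\qquad \Psi=t-\frac\epsilon2\delta+w\log\mu .
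\]
Call $(V,F,H)$ \emph{good} if $\Psi\ge\epsilon/2$ and $t\le2$. A good triple has $\Psi\le2$ and $\mu\ge\mu_0$. The root with $H=V$ is good. We show that for a good triple, either the conclusion of the theorem holds, or some child has a good triple whose value of $\Psi$ is larger by at least $w\theta^2/4$. The second alternative cannot occur $J$ times in a row, so this proves the theorem.

\medskip\noindent\emph{Averaging.} We will partition $H$ into at most $NN_0$ rectangular pieces $H'$, each inside one cell $Q$ of the grid computed by the algorithm. Give $H'$ the weight $\pi(H')=|H'|/|H|$. Discard the pieces in cells which are not usable, and the pieces of weight below $\eta/(NN_0)$. Cells which are not usable cover at most $2\eta|V|$ positions, so the discarded weight is at most $2\eta/\mu_0+\eta=o(1)$. By (\ref{eq:mix}), pieces of total weight $s$ contribute at most $s+o(1)$ to $t$. Also by (\ref{eq:mix}), all densities on retained pieces and on usable cells are at most $2$.

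To each retained piece we will attach a set $X$ of the family. Let $t',\delta',\mu',\Psi'$ be the values for the triple $(Q,X\cap Q,H')$. It suffices to prove, possibly after discarding more pieces, that
\begin{equation}\label{eq:gain}
\sum_{H'\text{ retained}}\pi(H')\Psi'\ge\Psi+w\theta^2/4 .
\end{equation}
Indeed, the right side is positive, so some retained piece has $\Psi'\ge\Psi+w\theta^2/4$. For this piece $\epsilon/2\le t'\le2$ and $\mu'\ge\mu_0$. Since $Q$ is usable, $\delta'\ge t'-\eta/\mu_0\ge\epsilon/4$. Thus $(Q,X\cap Q)$ is a child and the new triple is good.

Consider the two distributions $\pi_V(Q)=|Q|/|V|$ and $\pi_H(Q)=|Q\cap H|/|H|$ on the cells. By Pinsker's inequality,
\begin{equation}\label{eq:KL}
\sum_Q\pi_H(Q)\log\frac{|Q\cap H|}{|Q|}=\log\mu+\sum_Q\pi_H(Q)\log\frac{\pi_H(Q)}{\pi_V(Q)}\ge\log\mu+\frac12\|\pi_H-\pi_V\|_1^2 .
\end{equation}
Note that discarding pieces can only increase $\sum\pi(H')\log\mu'$ and only decrease $\sum\pi(H')\delta'$.

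\medskip\noindent\emph{Case 1: $\|\pi_H-\pi_V\|_1\ge\theta$.} Take the pieces $H'=H\cap Q$, and attach $X=F$ to each. Then $\sum\pi(H')t'\ge t-o(1)$. The discrepancy bounds for the grid and for $V$ give
\[
\sum\pi(H')\delta'\le\dens(F,H)+\eta^2/\mu_0\le\delta+2\eta/\mu_0 .
\]
With (\ref{eq:KL}), the left side of (\ref{eq:gain}) is at least $\Psi+w\theta^2/2-o(1)$.

\medskip\noindent\emph{Case 2: $\|\pi_H-\pi_V\|_1<\theta$.} On $H$, define $D_{ij}=\omega_{ij}M_{ij}-(W_1)_{ij}$ at a stall, and $D=M-\hat M$ at a success. In both cases $D$ has rank at most $10R$, and its value on an edge of $F\cap\cC$ determines the color of that edge. Apply Lemma~\ref{lem:grid} to $D$, with the boundaries between colors as thresholds. This gives a hidden grid on $H$ with at most $N_0$ cells.

Let the pieces be the intersections of the hidden cells with the cells $Q$. Discard those in hidden cells which are not homogeneous. They contribute at most $\theta+o(1)$ to $t$. On each other piece $D$ has a single color $c$, and we attach the color class $X=F_c$. It contains every edge of $F\cap\cC$ in the piece. Each $H\cap Q$ is cut into at most $N_0$ pieces, and a distribution on $N_0$ points has entropy at most $\log N_0$. So by (\ref{eq:KL}),
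\begin{equation}\label{eq:ent}
w\sum\pi(H')\log\mu'\ge w\log\mu-w\log N_0=w\log\mu-\theta .
\end{equation}

We next find numbers $0\le z_Q\le\dens(F,Q)$ such that
\begin{equation}\label{eq:z}
\sum_Q\pi_V(Q)z_Q\le(1-\rho)\delta,\qquad\quad
\sum_{H'\subset Q\text{ retained}}\pi(H')\delta'\le\pi_H(Q)z_Q\quad\text{for every }Q .
\end{equation}

Suppose first that RVLS succeeded. If the homogeneous hidden cells with $|D|\le2^{-B}$ contribute at least $\theta$ to $t$, one of them contains at least $\theta\mu_0(\eta/N)^J|\cE|/N_0$ edges of $\cC$. Call this number $2\gamma|\cE|$. By (\ref{eq:mix}) that cell has at least $\gamma n^2$ positions, and the conclusion of the theorem holds. Otherwise discard the pieces in those cells. All remaining pieces carry the class $F_0$ of unfitted edges. Then $z_Q=\dens(F_0,Q)$ satisfies (\ref{eq:z}), by Theorem~\ref{thm:RVLS}(i).

Suppose instead that RVLS stalled. Let $\pi(c\mid Q)$ be the fraction of the positions of $H\cap Q$ at which $D$ has color $c$. Put
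\[
z_Q=\sum_c\pi(c\mid Q)\dens(F_c,Q),
\]
with $z_Q=0$ if $Q$ misses $H$. The second inequality in (\ref{eq:z}) is immediate. For the first, we copy $D$ from $H$ to $V$. Map each row $i$ of $V$ to a uniformly random row $\iota(i)$ of $H$ in the same class of the algorithm's grid, and do the same independently for columns. The map is undefined on classes which miss $H$. These hold at most a $\theta$ fraction of the rows, and of the columns, because $\|\pi_H-\pi_V\|_1<\theta$. Set
\[
M'_{ij}=\omega_{\iota(i)\iota(j)}M_{\iota(i)\iota(j)},\qquad u'(i)=u(\iota(i)),\qquad v'(j)=v(\iota(j)),
\]
with zeros where $\iota$ is undefined. Then $M'$ has rank at most $r$, and $\E_i|u'-u|^2\le\rho/2+9K\theta\le\rho$, and likewise for $v'$. By Theorem~\ref{thm:RVLS}(ii), for every choice of $\iota$, at most $(1-\rho)|F|$ edges $(i,j)\in F$ have the color of $D_{\iota(i)\iota(j)}$. If $(i,j)\in Q$ and $Q$ meets $H$, then $(\iota(i),\iota(j))$ is uniform on $H\cap Q$. Taking expectations gives $\sum_Q\sum_c\pi(c\mid Q)|F_c\cap Q|\le(1-\rho)|F|$, which is the first inequality in (\ref{eq:z}).

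In both situations $\sum\pi(H')t'\ge t-2\theta-o(1)$. Since $z_Q\le2$ on usable cells, (\ref{eq:z}) gives $\sum\pi(H')\delta'\le(1-\rho)\delta+2\theta$. Using (\ref{eq:ent}) and $\delta\ge\epsilon/4$, the left side of (\ref{eq:gain}) is at least
\[
\Psi+\rho\epsilon^2/8-4\theta-o(1)\ge\Psi+\theta-o(1).
\]
This proves (\ref{eq:gain}), and with it the theorem.
\end{proof}

\section{Decoding Algorithm}\label{sec:decode}
Let $\mathcal M(r,B)$ be the set of $n\times n$ rank $r$ matrices in general position whose entries are fractions with numerator and denominator at most $2^B$ in absolute value. A matrix is \emph{$\theta$-close} to the data if it differs from $b$ on at most $\theta d$ edges at every vertex. Fix $0<\epsilon\le\frac14$. Let $\gamma$ be the constant of Theorem~\ref{thm:split} for agreement $\frac12$, and put $\kappa=\epsilon\gamma/4$.

\alghead{DECODING}
\begin{enumerate}
\item Run SPLITTING with precision $2^{-2B-2}$. Use continued fractions to replace each entry of each output by the fraction of the above form within that distance, if there is one.
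\item For each resulting $\hat M$ and each invertible $r\times r$ submatrix $\hat M_{IJ}$, give every column $j$ the one-element list $\{\hat M_{IJ}^{-1}\hat M_{Ij}\}$ and continue as follows.
\item Compute new lists for the rows, then for the columns, then for the rows again. A row $i$ solves the equations $x^Ty_j=b_{ij}$ for every choice of $r$ neighbors $j$ and of linearly independent vectors $y_j$ from their lists. It keeps the solutions which arise at least $\binom{\lceil\kappa d\rceil}r$ times. Columns act symmetrically.
\item Pad the lists to a common length and write them as $(x_{i,a})_a$ and $(y_{j,c})_c$. Apply Lemma~\ref{lem:reg} on $[n]^2$, with accuracy $\epsilon^2/100$, to the sets $X_{ac}=\{(i,j)\in\cE:x_{i,a}^Ty_{j,c}=b_{ij}\}$. For each way of selecting one index $a$ per row class, set $x_i=x_{i,a}$ and continue.
\item Alternate for $\lceil\log_2n\rceil+2$ rounds, starting with the columns. Each vertex adopts a vector satisfying as many as possible of its equations $x_i^Ty_j=b_{ij}$, chosen among the solutions of its nonsingular $r\times r$ subsystems (or zero if there are none).
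\item Output the matrices $(x_i^Ty_j)$ which lie in $\mathcal M(r,B)$ and are $(\frac12-\epsilon)$-close to the data.
\end{enumerate}
\vspace{-0.1in}\algrule\medskip

\begin{theorem}\label{thm:decode}
For every $r$ and $0<\epsilon\le\frac14$ there are $\lambda_0,C>0$ with the following property. Let $\cG$ be a $\lambda$-expander with $\lambda\le\lambda_0$, and let $|b_{ij}|\le2^B$. Then DECODING runs in time polynomial in $n$ and $B$, and outputs every $M\in\mathcal M(r,B)$ which is $(\frac12-\epsilon)$-close to the data. There are at most $C$ such matrices, and at most one of them is $(\frac14-\epsilon)$-close.
\end{theorem}

Before the proof we check that both constants are optimal. Let $\cG$ be any $d$-regular bipartite graph with $d$ large in terms of $\epsilon$, and let $M$ be any matrix in general position. By the Chernoff bound and the Lov\'asz local lemma, the vertices can be split into two parts so that every vertex has between $(\frac12-\epsilon)d$ and $(\frac12+\epsilon)d$ neighbors in each. Obtain $M^{(s)}$ by multiplying the rows of the first part by $s>0$ and dividing the columns of the first part by $s$. These matrices are distinct, are in general position, and differ from $M$ only between the parts.

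With $b=M$, all the $M^{(s)}$ are $(\frac12+\epsilon)$-close, so there is no bounded list beyond $\frac12$. Next, since $\cG$ is bipartite, the edges between the parts can be divided into two sets whose degrees differ by at most one at each vertex. Let $b=M^{(2)}$ on one set and $b=M$ on all other edges. Both $M$ and $M^{(2)}$ are then $(\frac14+\epsilon)$-close, so there is no unique recovery beyond $\frac14$.

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
Since $d\ge1/\lambda$, we may assume that $\kappa d\ge r$. An update in Step 3 turns lists of length at most $\ell$ into lists of length at most $\ell^r\binom dr/\binom{\lceil\kappa d\rceil}r\le(e\ell/\kappa)^r$. Hence the list lengths and the number of selections in Step 4 are bounded in terms of $r$ and $\epsilon$, and the running time is polynomial. We will use the following consequence of (\ref{eq:mix}), for a set $U$ of vertices on one side:
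\begin{equation}\label{eq:exp}
\text{if }|U|\le sn,\text{ then at most }(2\lambda/\epsilon)^2|U|\text{ vertices have at least }(s+\epsilon/2)d\text{ neighbors in }U.
\end{equation}

Let $M\in\mathcal M(r,B)$ be $(\frac12-\epsilon)$-close. By Theorem~\ref{thm:split}, after Step 1 some $\hat M$ equals $M$ on a rectangle $S_0\times T_0$ with sides at least $\gamma n$. Take any $r$-element sets $I\subset S_0$ and $J\subset T_0$ in Step 2, and factor $M$ by $\alpha_i=M_{iJ}^T$ and $\beta_j=M_{IJ}^{-1}M_{Ij}$. Call a vertex \emph{informed} if its list contains its true vector. The columns in $T_0$ are informed at the start.

In Step 3, a vertex with at least $\kappa d$ correct edges to informed vertices becomes informed, by general position. Let $S_1$ be the set of informed rows after the first update. Counting the correct edges at $T_0$ with (\ref{eq:mix}),
\[
(\tfrac12+\epsilon)d|T_0|\le\kappa dn+\frac dn|S_1||T_0|+\lambda dn ,
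\]
so $|S_1|\ge n/2$. Whenever at least half of one side is informed, a vertex left uninformed by the next update has at least $(\frac12+\frac\epsilon2)d$ uninformed neighbors. By (\ref{eq:exp}), after Step 3 each side has at most $(2\lambda/\epsilon)^2n$ uninformed vertices.

For Step 4, partition the informed columns into sets $T^c$ such that $y_{j,c}=\beta_j$ for $j\in T^c$. For a row $i$ in the class $P$, put
\[
f(i,a)=\frac1d\big|\{j\sim i:\ j\text{ informed},\ x_{i,a}^T\beta_j=b_{ij}\}\big|,\qquad
\bar f(P,a)=\sum_c\sum_{P'}\dens(X_{ac},P\times P')\frac{|T^c\cap P'|}n,
\]
where $P'$ ranges over the column classes. In each cell, treat the rows with positive and with negative deviation separately. The definition of discrepancy then gives
\[
\sum_P\sum_{i\in P}\sum_a|f(i,a)-\bar f(P,a)|\le\frac2n\sum_{a,c}\sum_Q\disc(X_{ac},Q)\le\frac{\epsilon^2n}{50}.
\]
For small $\lambda$, therefore, all but $\epsilon n/4$ rows are informed, have fewer than $\epsilon d/2$ uninformed neighbors, and satisfy $|f(i,a)-\bar f(P,a)|<\epsilon/4$ for every $a$.

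Consider such a row. If $x_{i,a}=\alpha_i$, then $f(i,a)\ge\frac12+\frac\epsilon2$. If $x_{i,a}\ne\alpha_i$, then by general position $x_{i,a}^T\beta_j=b_{ij}$ on fewer than $r$ correct edges, so $f(i,a)\le\frac12-\frac\epsilon2$. Hence an index maximizing $\bar f(P,\cdot)$ selects $\alpha_i$. This index depends only on the class. So one of the selections tried in Step 4 gives $x_i=\alpha_i$ for all but $\epsilon n/4$ rows.

In Step 5, consider a vertex with fewer than $3\epsilon d/4$ neighbors holding wrong vectors. Its true vector satisfies more than $(\frac12+\frac\epsilon4)d$ equations. Any other vector satisfies fewer than $(\frac12-\frac\epsilon4)d+r\le d/2$. So the vertex adopts its true vector. By (\ref{eq:exp}) with $s=\epsilon/4$, the number of wrong vectors is at least halved in each round, and the algorithm outputs $M$.

This argument applies to at least $\binom{\lceil\gamma n\rceil}r^2$ of the $\binom nr^2$ pairs $(I,J)$, and each pair produces a bounded number of outputs. The number of matrices $M$ is therefore bounded in terms of $r$ and $\epsilon$.

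Finally, let $M$ and $M'$ both be $(\frac14-\epsilon)$-close. They agree with each other on at least $(\frac12+2\epsilon)d$ edges at every vertex. Apply Lemma~\ref{lem:grid} to $M-M'$ with threshold $0$ and $\theta=\frac14$. By (\ref{eq:mix}), $M-M'$ vanishes on a cell with sides at least $\gamma'n$, where $\gamma'>0$ depends only on $r$. Factor both matrices through one $r\times r$ submatrix of this cell, and now call a vertex informed if its two vectors coincide. The columns of the cell are informed. By general position, so is every vertex with $r$ edges of agreement to informed vertices. The count used for Step 3, with $\gamma'$ in place of $\gamma$, shows that half of the rows are informed. Repeated use of (\ref{eq:exp}) then shows that all vertices are. Hence $M=M'$.
\end{proof}

The fraction of errors which can be corrected in polynomial time on a good enough expander is thus the same at every fixed rank, and equals the fraction which can be corrected at all. Two questions remain. The first is whether the degree can be made polynomial in $r$ and $1/\epsilon$. The second is whether a single run of a robust alternating scheme of width $O(r)$, such as a version of the Edge Least Squares algorithm of~\cite{GM}, can reach the threshold $\frac14$ without splitting.

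\end{document}
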